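# Stability Implies an Area Law in Adiabatic Holstein Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learned quantum-classical dynamics rest on two hypotheses: the classical motion is stable, and the quantum ground state has short-range correlations. We ask whether the first implies the second, and answer the question for the Holstein chain. For free fermions on a ring in an arbitrary potential, let $\kappa$ be the norm of the static density response. We prove that every interval has entanglement entropy $O(1+\kappa)$, and that the charges of two intervals at distance $r$ have covariance at most $e^{O(1+\kappa)}r^{-1+o(1)}$. A nonnegative error stiffness bounds $\kappa$. Both estimates therefore hold for all stable configurations, including all metastable states, at every filling and nonzero coupling, uniformly in the system size. The dependence on $\kappa$ and the decay exponent are optimal. In particular, stability implies neither a uniform gap nor exponential clustering.

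---

*Introduction.*— In adiabatic quantum-classical dynamics, classical coordinates move under forces computed from an instantaneous quantum ground state. Peng, Liu, Chern and Luo [1] introduced provably efficient adiabatic learning (PEAL), which replaces these forces by learned ones. Their guarantee has a classical hypothesis, the Error Bounded Property, which says that small force errors cause proportionally small trajectory errors. It also has a quantum hypothesis, inherited from ground-state learning [2]: a gap, or exponentially decaying correlations. For the Holstein chain they treat the two separately, the first through an error stiffness and the second by appeal to Anderson localization. However, the error stiffness is itself a ground-state response function. How much of the quantum hypothesis does the classical one already contain?

Peierls' argument [3] suggests a connection, since the response of a uniform one-dimensional metal diverges logarithmically at twice the Fermi momentum. Rigorous versions describe energy minimizers at half filling [4], polaronic states at strong coupling [5], and periodic stationary points at weak coupling and rational filling [6]. Damped dynamics, however, can stop in metastable states with domain walls, which have no period, no Fermi momentum and no prescribed disorder distribution. Standard clustering theorems and area laws assume a gap or exponential decay [7], or localization [8]. Other entropy bounds use thermodynamic input [9]. Sum rules combined with a bounded response [10] only limit density fluctuations to the size they have in a metal.

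In this work, we prove a form of Peierls' theorem for an arbitrary potential. It bounds entanglement and charge correlations in terms of the static response at the given configuration alone. To our knowledge, it is the first such bound covering all metastable states of the chain, and it also applies to configurations that are not stationary. Explicit examples show how far the implication goes.

*Stable Configurations.*— Consider $N$ spinless fermions on a ring of $L\ge3$ sites, with $1\le N<L$ and

$$
\hat H=-\sum_j\big(c_j^\dagger c_{j+1}+\text{h.c.}\big)+\sum_j(U_j-gQ_j)\big(\hat n_j-\tfrac12\big)+\sum_j\Big(\frac{P_j^2}{2M}+\frac{kQ_j^2}{2}\Big). \tag{1}
$$

Here $g\ne0$. The static on-site energies $U_j$ are arbitrary, and $U=0$ is the model of Ref. [1]. Let $\mathcal E(Q)$ be the electronic ground-state energy plus the elastic energy. With damping $\gamma>0$ and a prediction error $\delta n(t)$ in the densities, the equation of motion is

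$$
M\ddot Q+M\gamma\dot Q=-\nabla\mathcal E(Q)+g\,\delta n(t). \tag{2}
$$

The electrons see the potential $V_j=U_j-gQ_j$, up to a constant. When their ground state is nondegenerate, define

$$
\chi_{jl}=-\frac{\partial\langle\hat n_j\rangle}{\partial V_l},\qquad \kappa=\|\chi\|,\qquad K=\nabla^2\mathcal E=k-g^2\chi . \tag{3}
$$

The matrix $\chi$ is positive semidefinite. The matrix $K$ is the error stiffness of Ref. [1], with its off-diagonal entries retained.

**Definition 1** (Stable configuration). A configuration $Q$ is *stable* if its electronic ground state is nondegenerate and $K(Q)\ge0$, that is, $\kappa\le k/g^2$. It need not be an equilibrium.

**Proposition 1.** *(a) Every local minimum of $\mathcal E$ is stable. (b) Suppose an exact trajectory converges to a configuration $Q^*$ with nondegenerate ground state. If it has the Error Bounded Property with constants independent of the final time, then $Q^*$ is stable.*

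The proof is in the Supplemental Material (SM), Sec. II.

*Area Law and Clustering.*— An *arc* is a set of consecutive sites. Let $S(A)$ be the entanglement entropy of an arc $A$, and let $N_A=\sum_{j\in A}\hat n_j$. For disjoint arcs, Wick's theorem gives

$$
\Gamma(A,B):=\big|\langle N_AN_B\rangle-\langle N_A\rangle\langle N_B\rangle\big|=\sum_{j\in A,\ l\in B}|\langle c_j^\dagger c_l\rangle|^2 .
$$

In a metal, $S(A)$ grows logarithmically with the length of $A$, and $\Gamma(A,B)$ stays of order one for arcs whose lengths are comparable to their distance.

**Theorem 1** (Bounded response implies an area law and clustering). *There is an absolute constant $C$ such that the following hold for every $L$, every $N$, and every real potential with a nondegenerate ground state.*

*(a) Every arc $A$ satisfies*

$$S(A)\le C(1+\kappa).$$

*(b) For $0<\eta<1$, any two arcs $A,B$ at distance $r\ge1$ satisfy*

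$$\Gamma(A,B)\le C_\eta\,e^{C\kappa}\,r^{-1+\eta},$$

*where $C_\eta$ depends only on $\eta$.*

*For a stable configuration, both bounds hold with $\kappa$ replaced by $k/g^2$.*

Thus the chain has no metastable metallic state on lengths beyond $e^{O(1+k/g^2)}$. The proof, in SM Secs. III–VI, has three steps.

*(i) The Peierls logarithm.* The solutions of the Schrödinger equation at the Fermi energy assign a crossing time to each interval. Suppose the shortest crossing time is nearly proportional to length over many scales. We construct a single perturbation that backscatters at all these scales, and each scale adds to $\kappa$. Bounded response therefore forces propagation to be slower than ballistic.

*(ii) Clustering.* Correlations at distance $r$ then come only from particle-hole pairs of energy much smaller than $1/r$. The response bounds the weight of these pairs.

*(iii) Bootstrap.* The same estimate makes the absolute value of the one-particle Hamiltonian more local. Positivity of that operator slows propagation further. After finitely many rounds, the energy associated with distance $r$ is $O(r^{-2})$, as at a band edge.

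*Examples.*— Three explicit potentials show that Theorem 1 has the right form.

**Theorem 2** (Optimality (Informal)). *The linear dependence on $\kappa$ in Theorem 1(a), and the exponential dependence in Theorem 1(b), are optimal up to constants. For every $g\neq0$ there are stable half-filled configurations with gap $O(L^{-2})$ and $\Gamma(A,B)=\Omega(1/r)$ at distances $r$ of order $L$. Exponential clustering fails even for stable configurations with uniformly bounded displacements.*

The formal version is in SM Sec. VII. The first example there is the uniform metal, whose diagonal responses $\chi_{jj}$ stay bounded. Positivity of the diagonal of $K$, which is all that the decoupled models of Ref. [1] retain, therefore does not imply an area law.

Each example can also be made a metastable state of Eq. (1). Given $V$ with $\kappa<k/g^2$, choose $Q_j=(g/k)(\langle\hat n_j\rangle-\frac12)$ and $U_j=V_j+gQ_j$. Then $Q$ is a strict local minimum.

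*Conclusion.*— In the Holstein chain, classical stability forces an area law and algebraic clustering of charge, with no assumption of disorder, periodicity or energy minimization. It does not supply the gap or exponential decay assumed by PEAL, so that hypothesis needs its own justification. We have not optimized the absolute constants, which are very large. We leave open whether the factor $r^\eta$ can be removed, and whether local minima with $U=0$ cluster faster than general stable configurations.

---

# Supplemental Material

## I. Notation

Shift $V$ by a constant so that zero lies strictly between the $N$th and $(N+1)$th eigenvalues of

$$(hy)_j=-y_{j+1}-y_{j-1}+V_jy_j .$$

Let $\Pi_-$ and $\Pi_+$ be the negative and positive spectral projections, so that $\langle c_j^\dagger c_l\rangle=(\Pi_-)_{jl}$. Write $R_\omega=(h-i\omega)^{-1}$.

Choose a real orthonormal eigenbasis. The index $a$ labels eigenvalues $\varepsilon_a<0$, the index $b$ labels eigenvalues $\varepsilon_b>0$, and $E_{ab}=\varepsilon_b-\varepsilon_a$. A complex function $f$ on the ring also acts by multiplication, with matrix elements $f_{ab}=f_{ba}$. First-order perturbation theory gives

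$$
\langle f,\chi f\rangle=2\sum_{a,b}\frac{|f_{ab}|^2}{E_{ab}}\le\kappa\sum_j|f_j|^2 . \tag{S1}
$$

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. For an arc $A$, the commutator $[h,1_A]$ has rank at most 4, and $\|[h,1_A]\|_2\le2$.

The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless a subscript indicates otherwise.

## II. Proof of Proposition 1

(a) Let $Q$ be a local minimum. Used as a trial state, any ground state at $Q$ gives a smooth upper bound on $\mathcal E$ with equality at $Q$. This bound also has a local minimum at $Q$, so the state has densities $\frac12+kQ_j/g$. Hence all ground states have the same densities.

Suppose the $N$th and $(N+1)$th levels coincide, with real orthonormal eigenvectors $u,v$. Then $(u_j\cos\theta+v_j\sin\theta)^2$ is independent of $\theta$ at every site. This forces $u=v=0$, a contradiction. So the ground state is nondegenerate, $\mathcal E$ is smooth near $Q$, and $K(Q)\ge0$.

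(b) Let $Q(t)$ be the exact trajectory. The hypothesis gives $\sup|q_j(t)|\le C_q\sup|\delta n_j(t)|$ whenever $Q+q$ solves Eq. (2) with the same initial data. The constant $C_q$ is independent of the final time.

Suppose $K(Q^*)e=-\Delta e$ with $\Delta>0$ and $\max_j|e_j|=1$. Choose $\nu>0$ with $M\nu^2+M\gamma\nu=\Delta$. Fix a smooth function $0\le\sigma(t)\le e^{\nu t}$ that vanishes for $t\le0$ and equals $e^{\nu t}$ for $t\ge1$. For small $\lambda,\eta>0$, set

$$q(t)=\lambda\eta\,\sigma(t-t_0)\,e,\qquad t\le t_0+\nu^{-1}\log(1/\eta).$$

Then $\sup|q_j|=\lambda$, and $Q+q$ solves Eq. (2) with

$$g\,\delta n=\big[M\ddot q+M\gamma\dot q+K(Q^*)q\big]+\big[\nabla\mathcal E(Q+q)-\nabla\mathcal E(Q)-K(Q^*)q\big].$$

The first bracket vanishes outside $[t_0,t_0+1]$ and is at most a fixed multiple of $\lambda\eta$. The second is $o(\lambda)$ as $\lambda\to0$ and $t_0\to\infty$, by continuity of $K$ near $Q^*$. Thus $\sup|\delta n_j|/\lambda$ can be made arbitrarily small, a contradiction. ∎

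## III. The Peierls logarithm in an arbitrary potential

Extend $V$ periodically to $\mathbb Z$. Let $u,v$ be real solutions of $hu=hv=0$ on $\mathbb Z$ with $u_jv_{j+1}-u_{j+1}v_j=1$. For an integer interval $I$, define

$$w_j=\begin{pmatrix}u_j\\v_j\end{pmatrix},\qquad G(I)=\sum_{j\in I}w_jw_j^T,\qquad \tau(I)=\sqrt{\det G(I)} .$$

The crossing time $\tau$ is the quantity used by Killip, Kiselev and Last [11]. Bessonov and Denisov [12] use its failure of additivity, for canonical systems, to measure deviation from a constant system. We use that failure in a similar way.

We may replace every $w_j$ by $Tw_j$, with a fixed $T\in SL(2,\mathbb R)$. This preserves $\tau$, and can turn any one positive definite Gram matrix into a multiple of the identity.

By Minkowski's determinant inequality, $\tau$ is superadditive on adjacent intervals. Also $\tau(\{j,j+1\})=1$. Hence

$$\rho_s=2^{-s}\min_{|I|=2^s}\tau(I),\qquad s\ge1,$$

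is nondecreasing, with $\rho_1=\frac12$.

We will use variation of constants. The dot denotes the bilinear product on $\mathbb C^2$. Given a sequence $y$, define $c_j\in\mathbb C^2$ by $y_j=w_j\cdot c_j$ and $y_{j+1}=w_{j+1}\cdot c_j$. Then $w_j\cdot(c_j-c_{j-1})=0$ and $w_{j-1}\cdot(c_j-c_{j-1})=(hy)_j$. Therefore

$$
c_j-c_{j-1}=(hy)_j\,\Omega w_j,\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{S2}
$$

Conversely, if $c_j-c_{j-1}=x_j\Omega w_j$, then $y_j=w_j\cdot c_j=w_j\cdot c_{j-1}$ solves $hy=x$.

**Lemma 1.** *There is an absolute constant $D=2^{n_0}$ with the following property. If $n\ge n_0$, $2^{s+n}\le L$ and $\rho_{s+n}\le(1+D^{-2})\rho_s$, then*

$$\kappa\ge\frac{\rho_s\,(n-n_0+1)}{10\sqrt D}.$$

**Proof.** Put $\rho=\rho_s$ and $p=D^{-1/2}$. The constants in the error terms below do not depend on $D$, which is chosen large at the end.

Take an interval $I$ of length $2^{s+n}$ attaining $\rho_{s+n}$, and normalize so that $G(I)=\tau(I)\mathbb 1$. Since $|I|\le L$, we can regard $I$ as a subset of the ring. Set

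$$e_\pm=(1,\pm i)^T,\qquad \psi^\pm_j=w_j\cdot e_\pm,\qquad f=1_I\,\psi^-/\psi^+ .$$

We have $|\psi_j^\pm|=|w_j|>0$, so $|f|=1$ on $I$. We show that each length $m=2^s,2^{s+1},\dots,2^{s+n-n_0}$ makes a separate contribution to $\langle f,\chi f\rangle$.

*Step I: Good cells.* Divide $I$ into blocks of length $m$, and group them into cells of $D$ consecutive blocks. For each block $X$, the matrix $G(X)/(\rho m)$ has determinant at least 1. Its trace is therefore $2+d_X$ with $d_X\ge0$.

Since $\operatorname{Tr}G(I)=2\tau(I)$, the mean of $d_X$ is at most $2D^{-2}$. At least half of the cells therefore satisfy $\sum_Xd_X\le4/D=4p^2$. Call these cells good. In a good cell, the bounds on trace and determinant give

$$G(X)=\rho m\,(\mathbb 1+O(p))\quad\text{for every block }X. \tag{S3}$$

*Step II: Wave packets.* Fix a good cell with blocks $X_1,\dots,X_D$. Put

$$E=\frac p{\rho m},\qquad \theta_\nu=e^{ip\nu}\sin(\pi\nu/D).$$

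Then $\theta_0=\theta_D=0$ and $\theta_\nu-\theta_{\nu-1}=ip\theta_\nu+O(p^2)$. Using $\Omega^{-1}e_\pm=\mp ie_\pm$ and Eq. (S3), we find

$$\xi^\pm_\nu:=(\theta_\nu-\theta_{\nu-1})\,G(X_\nu)^{-1}\Omega^{-1}e_\pm=\pm E\,\big(\theta_\nu e_\pm+O(p)\big).$$

Let $x_j^\pm=w_j\cdot\xi^\pm_\nu$ on $X_\nu$, and let $x^\pm=0$ outside the cell. Solve $hy^\pm=x^\pm$ by Eq. (S2), starting from $c=0$ to the left of the cell.

Across $X_\nu$, the vector $c$ changes by $\Omega G(X_\nu)\xi_\nu^\pm$. It therefore equals exactly $\theta_\nu e_\pm$ at the last site of that block. In particular, $y^\pm$ vanishes outside the cell and at its two end sites, so $hy^\pm=x^\pm$ also holds on the ring.

Within $X_\nu$, the vector $c_j$ differs from $\theta_\nu e_\pm$ by at most $\|G(X_\nu)\|\,|\xi^\pm_\nu|=O(p)$. For $j\in X_\nu$, this gives

$$y^\pm_j=\theta_\nu\psi_j^\pm+O(p)|w_j|,\qquad (hy^\pm)_j=\pm E\big(\theta_\nu\psi^\pm_j+O(p)|w_j|\big).$$

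Every block has $2\rho m\le\sum_{j\in X_\nu}|w_j|^2\le3\rho m$, and $\sum_\nu|\theta_\nu|^2=D/2$. The errors thus have relative $\ell^2$ norm $O(p)$, and

$$\|(h\mp E)y^\pm\|\le CpE\|y^\pm\|,\qquad \|fy^+-y^-\|\le Cp\|y^+\|. \tag{S4}$$

*Step III: Adding the scales.* Let $\Theta_\pm$ be the spectral projections of $h$ onto $\pm(3E/4,5E/4)$. By Eq. (S4), $\|(1-\Theta_\pm)y^\pm\|\le Cp\|y^\pm\|$. Fix $D$ large enough that this and Eq. (S4) imply

$$\|\Theta_-f\Theta_+y^+\|\ge\tfrac12\|y^+\| .$$

There are at least $|I|/(2Dm)$ good cells, and their vectors $y^+$ have disjoint supports. Hence $\|\Theta_-f\Theta_+\|_2^2\ge|I|/(8Dm)$. The pairs $(a,b)$ in these two energy windows contribute at least

$$\frac{2}{5E/2}\cdot\frac{|I|}{8Dm}=\frac{\rho|I|}{10\sqrt D}$$

to $\langle f,\chi f\rangle$. The windows for the $n-n_0+1$ values of $m$ are disjoint, and $\sum_j|f_j|^2=|I|$. Equation (S1) now gives the claim. ∎

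**Lemma 2.** *There is an absolute $\alpha\in(0,1)$ such that $\tau(I)\ge e^{-C(1+\kappa)}|I|^{1+\alpha}$ whenever $2\le|I|\le L$.*

**Proof.** Put $q=1+D^{-2}$, $s_0=1$ and

$$s_{\nu+1}=s_\nu+n_0+\lceil20\sqrt D\,\kappa\,q^{-\nu}\rceil .$$

We claim that $\rho_{s_\nu}\ge q^\nu/2$ as long as $2^{s_\nu}\le L$. This holds for $\nu=0$. If it holds for $\nu$, then $\rho_{s_{\nu+1}}\le q\rho_{s_\nu}$ would give $\kappa>\kappa$ by Lemma 1, so it holds for $\nu+1$.

Summing the geometric series gives $s_\nu\le1+(n_0+1)\nu+C\kappa$. Monotonicity of $\rho_s$ then yields

$$\rho_s\ge e^{-C(1+\kappa)}2^{\alpha s}\quad(2^s\le L),\qquad \alpha=\frac{\log_2q}{n_0+1}.$$

Finally, $I$ contains an interval of length $2^s\ge|I|/2$ with $s\geq1$, and $\tau$ increases under inclusion. ∎

## IV. Decay of the resolvent

We measure propagation by a weighted estimate of Combes–Thomas type [13]. Call a real function $\phi$ on the ring *$t$-Lipschitz* if $|\phi_{j+1}-\phi_j|\le t$ for all $j$.

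**Definition 2.** For $1<z\le2$ and $\Lambda\ge1$, the property $\mathrm{CT}(z,\Lambda)$ means that

$$\|e^{\phi}R_\omega e^{-\phi}\|\le2/\omega \tag{S5}$$

whenever $0<t\le1$, $\phi$ is $t$-Lipschitz, and $\omega\ge\Lambda t^z$.

Equation (S5) is automatic in two cases. If $\omega\ge8t$, it follows from $\|e^\phi he^{-\phi}-h\|\le4t$ and a Neumann series. If $t\le1/L$, it holds because $\phi$ varies by at most $\frac12$.

**Lemma 3.** *$\mathrm{CT}(1+\alpha,e^{C(1+\kappa)})$ holds.*

**Proof.** We first bound the current $J_j=\operatorname{Im}(\bar y_jy_{j+1})$ of an arbitrary sequence $y$. If an interval $I$ starts at $j$ and $\tau(I)\ge1/\omega$, we claim that

$$|J_j|\le\omega\|y\|_I^2+2\omega^{-1}\|hy\|_I^2, \tag{S6}$$

where $\|\cdot\|_I$ is the $\ell^2$ norm on $I$.

Let $j'$ be the first site with $\tau([j,j'])\ge1/\omega$. Reduce the weight of this last site in the Gram matrix until the determinant is exactly $\omega^{-2}$. Normalize so that the weighted Gram matrix is $\omega^{-1}\mathbb 1$.

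For $j<l\le j'$, Eq. (S2) gives $|c_{l-1}-c_j|\le\omega^{-1/2}\|hy\|_I$, since only sites of full weight enter the sum. As $y_l=w_l\cdot c_{l-1}$, we obtain

$$|w_l\cdot c_j|\le|y_l|+|w_l|\,\omega^{-1/2}\|hy\|_I\qquad(j\le l\le j').$$

Taking weighted $\ell^2$ norms gives $\omega^{-1/2}|c_j|\le\|y\|_I+\sqrt2\,\omega^{-1}\|hy\|_I$. The Wronskian normalization gives $J_j=\operatorname{Im}(\bar c_{j,1}c_{j,2})$, so $|J_j|\le|c_j|^2/2$. This proves Eq. (S6).

Now fix a small absolute $\delta>0$, and take $\Lambda=e^{C(1+\kappa)}$ with $C$ large. We may assume $t>1/L$ and $\Lambda t^{1+\alpha}\le\omega<8t$. Then $t<8/\Lambda\le\delta/2$, so $\ell=\lfloor\delta/t\rfloor$ lies in $[2,L]$. By Lemma 2, every interval of length $\ell$ has $\tau\ge1/\omega$.

Let $y=R_\omega x$. Then $J_{j-1}-J_j=\omega|y_j|^2+\operatorname{Im}(\bar y_jx_j)$. Multiply by $e^{2\phi_j}$ and sum over the ring. With $Y=\|e^\phi y\|$ and $X=\|e^\phi x\|$, we get

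$$\omega Y^2\le XY+Ct\sum_je^{2\phi_j}|J_j|\le XY+C\delta\,(\omega Y^2+X^2/\omega).$$

The last step uses Eq. (S6) and $hy=x+i\omega y$. Each site lies in $\ell$ of the intervals, and $\phi$ varies by at most $\delta$ on each. For small $\delta$, the inequality forces $\omega Y\le2X$, which is Eq. (S5). ∎

## V. Clustering and the bootstrap

In Lemmas 4 and 5 we assume $\mathrm{CT}(z,\Lambda)$ and fix $0<\eta<\frac12$. For $r\geq1$ we put

$$t=r^{\eta-1},\qquad\omega=\Lambda t^z\ge r^{-2}.$$

**Lemma 4.** *Let $F$ be smooth on $\mathbb R$ and affine on each of $(-\infty,-2]$ and $[2,\infty)$. If $r\ge8$ and $\operatorname{dist}(X,Y)\ge r/2$, then $\|1_XF(h/\omega)1_Y\|\le C_{F,\eta}\,r^{-3}$.*

**Proof.** Put $\phi=t\operatorname{dist}(\cdot,Y)$ and $\sigma=r^\eta/2$. For $E\ge\omega$, Eq. (S5) gives $\|1_XR_E1_Y\|\le2e^{-\sigma}/E$. Expanding the resolvent four times in the hopping gives $\|1_XR_E1_Y\|\le16E^{-5}$, because $\operatorname{dist}(X,Y)\geq4$. The geometric mean of these bounds is at most $6e^{-\sigma/2}E^{-3}$.

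Insert this into the identities

$$\arctan(h/\omega)=\int_\omega^\infty\operatorname{Re}R_E\,dE,\qquad h\arctan(h/\omega)=\int_\omega^\infty(1-E\operatorname{Im}R_E)\,dE .$$

For the functions $\arctan x$ and $x\arctan x$, we obtain the bound $Ce^{-\sigma/2}\omega^{-2}\le C_\eta r^{-3}$. For the functions $1$ and $x$, the block vanishes.

Subtract a linear combination of these four functions from $F$ so that the remainder is a smooth function of $1/x$ near $x=\infty$. The remainder is then a smooth function of $(x+i)/(x-i)$ on the unit circle. Evaluated at $h/\omega$, it equals $\sum_{n\in\mathbb Z}\hat F_nW^n$. Here $W=1+2i\omega R_\omega$ is unitary, and $\hat F_n$ decays faster than any power.

By Eq. (S5), $\|e^\phi W^{\pm1}e^{-\phi}\|\le5$. The three-lines theorem gives $\|e^{\phi/n}W^{\pm1}e^{-\phi/n}\|\le5^{1/n}$ for $n\ge1$. Hence, for every $m$,

$$\|1_XW^{\pm n}1_Y\|\le5e^{-\sigma/n}\le C_m(n/\sigma)^m .$$

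Sum over $n$ with $m\ge3/\eta$. ∎

**Lemma 5.** *Let $A$ be an arc of at most $r$ sites, and let $B$ be a set with $\operatorname{dist}(A,B)\ge r$. Then*

$$\|1_A\Pi_-1_B\|_2^2\le C_\eta(1+\kappa)\,\omega r,\qquad \|1_A|h|1_B\|_2^2\le C_\eta(1+\kappa)\,\omega^3r .$$

**Proof.** For $r<8$, both right sides are bounded below and the first left side is at most 8. For the second left side, comparing matrix elements in the eigenbasis gives $\|[|h|,1_A]\|_2\le\|[h,1_A]\|_2\le2$.

Let $r\ge8$. Fix a smooth $F_0$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $n=0,1$, put $\Phi_n=(h/\omega)^nF_0(h/\omega)$. Let $f$ be the indicator of the sites within distance $r/2$ of $A$. There are at most $2r$ such sites. We have the identity

$$(h/\omega)^n\Pi_-=\Phi_n[f,\Pi_-]\Phi_0+\Phi_n(1-f)\Pi_-\Phi_0+\Phi_n\Pi_-f\Phi_0+F(h/\omega),$$

where $F(x)=x^n1_{x<0}\,(1-F_0(x)^2)$.

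Multiply by $1_A$ on the left and $1_B$ on the right. Lemma 4 applies to $1_A\Phi_n(1-f)$, to $f\Phi_01_B$, and to $1_AF(h/\omega)1_B$. The last three terms thus have norm $O_\eta(r^{-3})$ and rank at most $r$. Their squared Hilbert–Schmidt norms are $O_\eta(r^{-5})\le C_\eta\omega r$.

In the first term, $[f,\Pi_-]=\Pi_+f\Pi_--\Pi_-f\Pi_+$, and only pairs with $E_{ab}\le4\omega$ contribute. By Eq. (S1),

$$\|\Phi_n[f,\Pi_-]\Phi_0\|_2^2\le8\sum_{E_{ab}\le4\omega}|f_{ab}|^2\le32\,\kappa\,\omega r .$$

The case $n=0$ is the first claim. The case $n=1$ gives the second, because $|h|=h-2h\Pi_-$ and $1_Ah1_B=0$. ∎

The next step is an operator version of a classical idea: the first derivative of a nonnegative function is controlled by its value and its second derivative [14].

**Lemma 6.** *$\mathrm{CT}(2,\Lambda_*)$ holds with $\Lambda_*=e^{C(1+\kappa)}$.*

**Proof.** We show that $\mathrm{CT}(z,\Lambda)$, with $z\ge1+\alpha$, implies $\mathrm{CT}(z',C\Lambda_1)$, where

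$$z'=\min\{2,\,z+\alpha/4\},\qquad\Lambda_1=(1+\kappa)^{1/2}\Lambda^{3/2}.$$

Starting from Lemma 3, at most $\lceil4/\alpha\rceil$ applications then prove the lemma.

Take $\eta=\alpha/24$ in Lemma 5. Since $\frac32z(1-\eta)-\frac12\ge z'+\alpha/8$, the sets in that lemma satisfy

$$\|1_A|h|1_B\|_2\le C\Lambda_1r^{-z'-\alpha/8}. \tag{S7}$$

Now let $0<t\le1$ be arbitrary, let $\phi$ be $t$-Lipschitz, and put $h_\pm=e^{\pm i\phi}he^{\mp i\phi}$. The matrix $|h_+|+|h_-|-2|h|$ has entries

$$-2\big(1-\cos(\phi_j-\phi_l)\big)\,|h|_{jl}.$$

For $r=1,2,4,\dots$, consider its part with $r\le\operatorname{dist}(j,l)<2r$. There the prefactor has modulus at most $C\min\{1,t^2r^2\}\le C(tr)^{z'}$.

Divide the rows into arcs of $\lceil r/2\rceil$ sites, with one arc possibly shorter. Equation (S7), at distance $\lceil r/2\rceil$, applies to each block of rows. Each column meets a bounded number of these blocks. This part of the matrix therefore has operator norm at most $C\Lambda_1t^{z'}r^{-\alpha/8}$. Summing over $r$ gives

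$$\pm(h_+-h_-)\le|h_+|+|h_-|\le2|h|+C\Lambda_1t^{z'}.$$

The potential commutes with $\phi$, so $h_+-h_-=2i[\phi,h]+O(t^3)$ in norm. Consequently,

$$\pm i[\phi,h]\le|h|+\omega\qquad\text{for every }\omega\ge C\Lambda_1t^{z'}. \tag{S8}$$

For such $\omega$, put $Z=(|h|+\omega)^{1/2}$. For $0<\delta\le1$ we have $e^{\delta\phi}he^{-\delta\phi}-h=\delta[\phi,h]+O(\delta^2t^2)$. Equation (S8) and $\omega\ge t^2$ give

$$\|Z^{-1}(e^{\delta\phi}he^{-\delta\phi}-h)Z^{-1}\|\le C\delta .$$

Also $\|ZR_\omega Z\|\le\sqrt2$. For a small absolute $\delta$, a Neumann series gives $\|Ze^{\delta\phi}R_\omega e^{-\delta\phi}Z\|\le2$, and hence Eq. (S5) for $\delta\phi$.

After enlarging $C$, this proves $\mathrm{CT}(z',C\Lambda_1)$ for Lipschitz constants at most $\delta$. Larger Lipschitz constants fall under the automatic case $\omega\ge8t$. ∎

## VI. Proof of Theorem 1

**Clustering.** For $n\ge0$, consider the sites of $A$ whose distance from $B$ lies in $[2^nr,2^{n+1}r)$. They form at most two arcs, each of at most $2^nr$ sites. Apply Lemma 5 to each, with $z=2$, $\Lambda=\Lambda_*$, and $\eta/2$ in place of $\eta$. This gives

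$$\Gamma(A,B)\le C_\eta(1+\kappa)\Lambda_*\sum_{n\ge0}(2^nr)^{-1+\eta},$$

which proves (b).

**Area law.** Let $\nu_m$ be the eigenvalues of $1_A\Pi_-1_A$. The reduced state is a product of fermionic modes with occupations $\nu_m$ [15]. The entropy of each mode is at most its Rényi-$\frac12$ entropy $\log\big(1+2\sqrt{\nu_m(1-\nu_m)}\big)$. Thus

$$S(A)\le2\sum_m\sqrt{\nu_m(1-\nu_m)}=2\|1_A\Pi_-1_{A^c}\|_1=\|[\Pi_-,1_A]\|_1=2\|\Pi_+1_A\Pi_-\|_1 .$$

For $s>0$, define a seminorm by

$$\mathcal N_s(f)^2=\sum_{a,b}|f_{ab}|^2(sE_{ab})^2e^{-2sE_{ab}}.$$

Taking matrix elements shows that

$$\Pi_+1_A\Pi_-=\int_0^\infty e^{-s|h|}\,\Pi_+[h,1_A]\Pi_-\,e^{-s|h|}\,ds .$$

The integrand has rank at most 4 and Hilbert–Schmidt norm $\mathcal N_s(1_A)/s\le2$. Therefore

$$S(A)\le8+4\int_1^\infty\mathcal N_s(1_A)\,\frac{ds}s . \tag{S9}$$

Let $s\ge1$ and $\omega=1/s$. We use two estimates:

$$\mathcal N_s(f)^2\le\frac\kappa s\sum_j|f_j|^2,\qquad \mathcal N_s(f)\le\|\omega[R_\omega,f]\|_2 . \tag{S10}$$

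The first follows from Eq. (S1) and $x^3e^{-2x}\le1$. The second follows termwise from $e^{-2x}\le(1+x^2)^{-1}$, applied to $x=s|\varepsilon_a|$ and $x=s\varepsilon_b$.

For any arc $X$, the operator $\omega[R_\omega,1_X]$ has norm at most 1 and rank at most 4. In particular, $\mathcal N_s(1_A)\le2$.

To obtain decay in $s$, let $A_n$ be the set of sites within distance $n$ of $A$. Put

$$r=\lceil s^{3/4}\rceil,\qquad \phi=\frac1r\sum_{n=0}^{r-1}1_{A_n},\qquad t=(\omega/\Lambda_*)^{1/2}.$$

By the triangle inequality, $\|\omega[R_\omega,\phi]\|_1\le4$.

The function $rt\phi$ is $t$-Lipschitz. Lemma 6 gives $\|e^{\zeta rt\phi}R_\omega e^{-\zeta rt\phi}\|\le2/\omega$ for complex $|\zeta|\le1$, since the imaginary part of $\zeta$ acts by unitary conjugation. Cauchy's estimate yields $\|\omega[R_\omega,\phi]\|\le2/(rt)$. Multiplying the two norm bounds gives $\|\omega[R_\omega,\phi]\|_2^2\le8/(rt)$.

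Also $\sum_j|\phi_j-1_A(j)|^2\le2r$. Apply the second estimate in Eq. (S10) to $\phi$ and the first to $1_A-\phi$:

$$\mathcal N_s(1_A)\le\Big(\frac{8\sqrt{\Lambda_*s}}r\Big)^{1/2}+\Big(\frac{2\kappa r}s\Big)^{1/2}\le e^{C(1+\kappa)}s^{-1/8}.$$

The integral in Eq. (S9) is therefore at most

$$\int_1^\infty\min\{2,\,e^{C(1+\kappa)}s^{-1/8}\}\,\frac{ds}s\le C(1+\kappa).$$

This proves (a). ∎

## VII. Proof of Theorem 2

The formal version of Theorem 2 is the following.

**Theorem 3** (Optimality).

*(a) Let $V=0$ and $N=L/2$, with $L\equiv2\pmod4$ large. Then $c\log L\le\kappa\le C\log L$ and $\max_j\chi_{jj}\le C$. A half ring has entropy at least $c\log L$, and there are arcs at distance at least $L/4$ with $\Gamma\ge c$.*

*(b) For every $\lambda\in(0,1)$ and all sufficiently large $n$, there is a potential on $L=2n+2$ sites such that, at half filling, $\kappa\le C\lambda^2$ and the gap is at most $Cn^{-2}$. Moreover, two arcs at distance at least $cn$ have $\Gamma\ge c\lambda^2/n$.*

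*(c) For every $\lambda\in(0,1)$ and $n\ge1$, there is a potential on $L=2n+1$ sites with $|V_j|\le C/\lambda$ such that, for $N=1$, we have $\kappa\le C\lambda^2$ and $\langle c_0^\dagger c_j\rangle\ge c\lambda/j^2$ for $1\le|j|\le n$.*

In (a), the prefactor in Theorem 1(b) must be at least $cL^{1-\eta}$, which is exponential in $\kappa$. In (b) and (c), the configuration is stable once $C\lambda^2\le k/g^2$.

**Proof of (a): the uniform ring.** The matrix $\chi$ is diagonal in the Fourier basis, and multiplication by a plane wave shifts momentum. Hence

$$\kappa\le\frac2L\sum_a|\varepsilon_a|^{-1}\le C\log L .$$

Using $E_{ab}\ge2\sqrt{|\varepsilon_a|\varepsilon_b}$ and the symmetry of the spectrum, we also get $\chi_{jj}\le\big(L^{-1}\sum_a|\varepsilon_a|^{-1/2}\big)^2\le C$.

At distance $d$, the entry of $\Pi_-$ is $\sin(\pi d/2)/(L\sin(\pi d/L))$. Its modulus is at least $1/(\pi d)$ for odd $d$. Thus opposite arcs of $\lfloor L/4\rfloor$ sites have $\Gamma\ge c$. For a half ring,

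$$S(A)\ge\sum_m\nu_m(1-\nu_m)=\Gamma(A,A^c)\ge c\log L .$$

The lower bound on $\kappa$ now follows from Theorem 1(a).

**Proof of (b): a junction of two band edges.** Start with an open chain consisting of $X=\{-n,\dots,-1\}$, the site 0, and $Y=\{1,\dots,n\}$.

On $Y$, choose $V$ so that the restriction $h_Y$ is the nonnegative Neumann Laplacian plus $n^{-2}$. Its eigenvalues are at least $(1+m^2)/n^2$ for $0\le m<n$, and its eigenvector entries have modulus at most $\sqrt{2/n}$. Set $V_{-j}=-V_j$ for $j\geq1$. Then reflection and multiplication by $(-1)^j$ turn $h_X$ into $-h_Y$. Finally, place a barrier $V_0=H=n^{3/2}/\lambda$.

Let $R^0_\omega$ be the resolvent of $h_X\oplus h_Y$, extended by zero at site 0, and put $\beta=\delta_{-1}+\delta_1$. The Schur complement formula gives

$$R_\omega=R^0_\omega+\frac{\zeta\zeta^T}{d(\omega)},\qquad\zeta=\delta_0+R^0_\omega\beta,\qquad d(\omega)=H-i\omega-\beta^TR^0_\omega\beta .$$

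By the symmetry between $X$ and $Y$, the number $\beta^TR^0_\omega\beta$ is $i$ times a positive number. Thus $\operatorname{Re}d=H$ and $|d|\ge(H+\omega)/\sqrt2$. Expanding in eigenvectors gives

$$\max_j|(R^0_\omega\beta)_j|\le C(\omega+n^{-2})^{-1/2},\qquad \|R^0_\omega\beta\|\le C\min\{(\omega+n^{-2})^{-3/4},\,\omega^{-1}\}. \tag{S11}$$

At real energies of modulus at most $n^{-2}/2$, the Schur complement is $H-O(n)>0$. Hence there are exactly $n$ negative eigenvalues, and the gap is at least $n^{-2}$. By interlacing, the gap is at most $Cn^{-2}$.

We have $\Pi_-=\frac12-\frac1\pi\int_0^\infty\operatorname{Re}R_\omega\,d\omega$. The term $R^0_\omega$ contributes only to the diagonal, because $h_X<0<h_Y$. For every row $j$, Eq. (S11) therefore gives

$$\Big(\sum_{l\ne j}(\Pi_-)_{jl}^2\Big)^{1/2}\le\int_0^\infty\frac{\big(1+\max_l|(R^0_\omega\beta)_l|\big)\|R^0_\omega\beta\|}{|d(\omega)|}\,d\omega\le C\,\frac{n^{1/2}+\log H}{H}\le\frac{C\lambda}n . \tag{S12}$$

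Now use the identity $\sum_{a,b}|f_{ab}|^2=\frac12\sum_{j,l}(\Pi_-)_{jl}^2|f_j-f_l|^2$. Together with Eq. (S12) and the lower bound on the gap, it gives $\kappa\le C\lambda^2$.

Let $y_X,y_Y$ be the unit eigenvectors of $h_X,h_Y$ with eigenvalues $-n^{-2}$ and $n^{-2}$. Their entries have modulus $n^{-1/2}$. Hence

$$|\langle y_X,\Pi_-y_Y\rangle|=\frac1{\pi n}\int_0^\infty\frac{\operatorname{Re}(1/d(\omega))}{n^{-4}+\omega^2}\,d\omega\ge\frac{cn}H=\frac{c\lambda}{\sqrt n}.$$

Here we used that $\operatorname{Re}(1/d)$ is positive, and is at least $1/(2H)$ for $\omega\le n^{-2}$. Thus $\Gamma(X,Y)\ge c\lambda^2/n$. By Eq. (S12), removing a sufficiently small fixed fraction of the sites from each end of $X$ loses at most half of this amount.

To close the ring, join the sites $\pm n$ to one extra site with potential $-H'$. As $H'\to\infty$, this site is filled and decouples, so the gap and the entries of $\Pi_-$ converge. All the bounds persist for large $H'$, and the ring is half filled.

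**Proof of (c): a bound state with an algebraic tail.** Label the sites by $|j|\le n$. Put $\psi_0=1$ and $\psi_j=\lambda/j^2$ for $j\ne0$. Up to the shift of Sec. I, take

$$V_j=\frac{\psi_{j-1}+\psi_{j+1}}{\psi_j}\le \frac C\lambda .$$

The positive vector $\psi$ is then the nondegenerate ground state, and $1\le\|\psi\|\le C$. This gives the stated correlations.

Let $\varepsilon_1$ be its eigenvalue. For real $\xi$,

$$\langle\psi\xi,(h-\varepsilon_1)\psi\xi\rangle=\sum_j\psi_j\psi_{j+1}(\xi_{j+1}-\xi_j)^2=:\mathcal D(\xi).$$

Take a real $f$ with $\sum_jf_j^2=1$, and let $\bar f$ be its mean with weights $\psi_j^2$. The variational formula for the inverse of $h-\varepsilon_1$ on $\psi^\perp$ gives

$$\langle f,\chi f\rangle=\frac2{\|\psi\|^2}\sup_{\xi\ne0,\ \xi_0=0}\frac{\big(\sum_j\psi_j^2(f_j-\bar f)\xi_j\big)^2}{\mathcal D(\xi)} .$$

Use $|f_j-\bar f|\le2$, and write $\xi_j$ as a sum of increments from the origin. A bond joining distances $d-1$ and $d$ has weight at least $\lambda^2d^{-4}$ in $\mathcal D$. The sum of $\psi_j^2$ beyond it is at most $C\lambda^2d^{-3}$. By Cauchy–Schwarz,

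$$\kappa\le C\sum_{d\ge1}\frac{(\lambda^2d^{-3})^2}{\lambda^2d^{-4}}\le C\lambda^2 .$$

This completes the proof. ∎
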